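# On Teaching Elementary Formal Systems: Equivalence Queries over a One-Letter Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakakibara showed that $k$-bounded extended simple formal systems with one predicate are learnable in polynomial time from a minimally adequate teacher. We ask whether this teacher can itself be an algorithm. It cannot, even for one fixed target over a one-letter alphabet. The languages concerned are the sets of integers generated by affine operations, studied by Klarner and Rado, so equality of such sets is undecidable. We also determine which kinds of copying are responsible. Let the number of occurrences of each variable in a conclusion be restricted to a multiplicative monoid $H$. With one predicate, equivalence over one letter is decidable exactly when $H$ consists of powers of a single integer. With several predicates and no intersection, it is decidable exactly when $H=\{1\}$.

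## 1 Introduction

We study the work that learning by queries leaves to the teacher. A *minimally adequate teacher* in the sense of Angluin [2] answers membership and equivalence queries. For finite automata, a program that knows the target can answer both. In [18] Sakakibara introduces extended simple formal systems, which add copying and intersection to context-free grammars. His Corollary 18 states that the $k$-bounded systems with one predicate are learnable from a minimally adequate teacher. The teacher there is an oracle, and we ask whether a program can replace it.

The most favorable case is a one-letter alphabet, where context-free languages are effectively regular [17]. Jeż and Okhotin [12] show that adding intersection makes equivalence undecidable over one letter, and in [13] they obtain this for conjunctive grammars with one nonterminal. Their constructions intersect different concatenations. A system of [18] with one predicate cannot do so, since all premises on a given variable are identical. Only copying remains, as in Arikawa's simple formal systems [3].

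Over one letter, a one-predicate system defines the closure of a finite set of numbers under finitely many operations $m_1x_1+\cdots+m_rx_r+c$. These sets were introduced by Klarner and Rado [16], and the known structure theorems suggest that they are simple. Hoffman and Klarner [11] show that an infinite set closed under an operation with $r\ge2$ and $\gcd(m_1,\dots,m_r)=1$ is a finite union of arithmetic progressions. If all operations have $r=1$ and their multipliers are powers of $b$, then a finite automaton recognizes the set in base $b$; see Klarner [15] and Kärki, Lacroix and Rigo [14]. We know of no earlier treatment of the general equality problem for these sets.

We first extend the recognizability theorem to operations with any number of arguments. This gives a computable teacher whenever the multipliers are powers of one integer. The restriction to one predicate is necessary: with several predicates, doubling already makes equivalence undecidable, without any intersection. Our main theorem then builds, from any two multiplicatively independent integers, a one-predicate target that has no computable teacher. Two independent bases are known to give undecidable first-order theories [9], but our systems have neither negation nor intersection. We also show that no learner can keep the length of its counter-examples within a recursive function of the size of the target.

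## 2 Preliminaries

### 2.1 Simple Formal Systems over One Letter

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\{1,2,\dots\}$. A *simple formal system* (SFS) has finitely many monadic predicates and finitely many axioms
$$Q(t)\leftarrow Q_1(x_1)\,\&\cdots\&\,Q_r(x_r)\qquad(r\ge0).$$
Here $x_1,\dots,x_r$ are distinct, and $t$ is a string of terminals and variables in which exactly these variables occur. In an *extended* simple formal system (ESFS), several premises may have the same variable. With one predicate this adds nothing. A system is *$k$-bounded* if each axiom has at most $k$ premises and at most $k$ variable occurrences in $t$.

From now on there is one terminal symbol, and we identify a string with its length. A *system* means an SFS over this alphabet. Its axioms have the form
$$Q(m_1x_1+\cdots+m_rx_r+c)\leftarrow Q_1(x_1)\,\&\cdots\&\,Q_r(x_r),$$
with *multiplicities* $m_i\in\mathbb N_+$ and *constant* $c\in\mathbb N$. The function $\sum m_ix_i+c$ is the *operation* of the axiom. We write $L(E,Q)$ for the set of $n$ such that $Q(n)$ is provable from $E$. These sets form the least family closed under the axioms. If $E$ has one predicate, we call it $P$ and write $L(E)$.

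**Example 1** The axioms $P(1)\leftarrow$ and $P(2x)\leftarrow P(x)$ define the powers of two [18]. The axioms $P(1)\leftarrow$ and $P(2x+3y)\leftarrow P(x)\,\&\,P(y)$ define the numbers congruent to 1 or 5 modulo 12 [16].

Let $H\subseteq\mathbb N_+$ contain 1 and be closed under multiplication. An *$H$-system* is a system whose multiplicities lie in $H$. We say that $H$ *has one base* if all its elements are powers of one integer $b\ge2$. Otherwise $H$ contains multiplicatively independent integers $p,q\ge2$, and we say that $H$ *has two bases*.

**Proposition 1** *Let $k\ge2$. If every multiplicity of a system is a product of integers not exceeding $k$, then the system can be effectively converted into a $k$-bounded one, with the same sets for the original predicates.*

*Proof.* Decompose each operation into steps $x+y$, $x+c$ and $mx$ with $m\le k$. Give each intermediate result a new predicate. Q.E.D.

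### 2.2 Teachers

Fix a one-predicate target $T$. A *membership query* asks whether a number belongs to $L(T)$. An *equivalence query* presents a one-predicate system $E$. It is answered by *yes* if $L(E)=L(T)$, and otherwise by a *counter-example* from the symmetric difference. A *computable teacher* for $T$ is an algorithm that answers all these queries.

A proof of $P(n)$ involves no number larger than $n$. Hence membership is decidable, and a counter-example can be found by search whenever one exists. The only issue is to decide whether $L(E)=L(T)$.

### 2.3 Recognizable Sets

A set $X\subseteq\mathbb N$ is *$b$-recognizable* if the base-$b$ expansions of its elements form a regular language. For $0\le j<b$, the set $\partial_jX=\{n\mid bn+j\in X\}$ is a *derivative* of $X$.

**Proposition 2 ([1, 4])** *A set is $b$-recognizable iff it has finitely many iterated derivatives. Ultimately periodic sets are $b$-recognizable. Given an automaton for a $b$-recognizable set $X$, one can decide the first-order sentences about $(\mathbb N,+,X)$.*

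Note that $X$ is ultimately periodic whenever $X+d\subseteq X$ for some $d\ge1$.

## 3 Systems with One Base

### 3.1 One Predicate

For $S\subseteq\mathbb N$, let $S^{(h)}$ be the set of sums of $h$ elements of $S$, with repetitions allowed.

**Lemma 3** *Let $E$ have one predicate and an axiom with at least two premises, and let $S=L(E)$ be infinite. Then $S^{(h)}+d\subseteq S^{(h)}$ for some $h,d\ge1$.*

*Proof.* Put $\mu=\min S$ and $X=S-\mu$, so that $0\in X$. Let $f$ be the operation of the given axiom and $m$ its first multiplicity. For each $y\in S$, the map
$$x\mapsto f(x+\mu,y,\dots,y)-\mu=mx+c_y$$
sends $X$ into itself. The numbers $c_y$ are non-negative and unbounded. Choose two of them, $c<c'$, with $c'\ge(m+1)c$. Put $\delta=c'-c$ and $n=m\delta$.

In a sum of $n$ elements of $X$, apply $mx+c'$ to $j$ summands and $mx+c$ to the others. This shows that $X^{(n)}$ is closed under $x\mapsto mx+nc+j\delta$ for $0\le j\le n$. Thus $I=\{z\in\mathbb N\mid\delta z\in X^{(n)}\}$ contains 0 and is closed under
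$$z\mapsto mz+j\qquad(mc\le j\le mc').$$
There are at least $m$ consecutive values of $j$. By induction on $t\ge1$, the set $I$ contains all integers of $[mc\rho_t,\,mc'\rho_t]$, where $\rho_t=1+m+\cdots+m^{t-1}$. Consecutive intervals meet, because $c\rho_{t+1}\le c(m+1)\rho_t\le c'\rho_t$. Therefore $X^{(n)}$ contains all sufficiently large multiples of $\delta$.

The sets $X^{(h)}$ increase with $h$, and their union $\Gamma$ is closed under addition. Choose an element of $\Gamma$ in each residue class modulo $\delta$ that meets $\Gamma$. Adding these elements to $X^{(n)}$ shows that some $X^{(h)}$ contains all but finitely many elements of $\Gamma$. For a larger $h$ we have $X^{(h)}=\Gamma$, and so $S^{(h)}=h\mu+\Gamma$. Any positive $d\in\Gamma$ will do. Q.E.D.

**Proposition 4** *If $E$ has one predicate and its multiplicities are powers of $b\ge2$, then $L(E)$ is $b$-recognizable.*

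*Proof.* We may assume that $S=L(E)$ is infinite and that $P(x)\leftarrow P(x)$ is not an axiom. If an axiom has a multiplicity 1, fix its other arguments at a positive element of $S$. We get $S+d\subseteq S$ for some $d\ge1$, and we are done. So assume that all multiplicities lie in $\{b,b^2,\dots,b^s\}$. Let $r$ be the largest number of premises of an axiom, and $C$ the largest constant.

A *form* is an expression $c+\sum m_ix_i$ with $c\in\mathbb N$, distinct variables, and coefficients in $\{1,b,\dots,b^{s-1}\}$. Its *range* is the set of its values for arguments in $S$. If $r=1$, put $n_0=2$. If $r\ge2$, take $h,d$ from Lemma 3 and put $n_0=hs+1$. A form is *small* if it has fewer than $n_0$ variables and constant at most $n_0C$. The set $S$ is the range of the small form $x$.

We compute $\partial_j$ of the range of a small form. Replace each variable of coefficient 1 by the operation of an axiom, with fresh variables, in all possible ways. Since $S$ is the union of the images of these operations on $S$, the resulting expressions together take the same values as the original form. All their coefficients lie in $\{b,\dots,b^s\}$. Keep those whose constant is congruent to $j$ modulo $b$, subtract $j$, and divide by $b$. The derivative is thus a union of ranges of forms with at most $r(n_0-1)$ variables and constant at most $2n_0C/b\le n_0C$.

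There are finitely many such forms. If $r=1$, all are small. If $r\ge2$, one that is not small has $h$ variables with a common coefficient $m$. By Lemma 3 its range is closed under adding $md$, and so is ultimately periodic.

Now take the ranges of the small forms, together with these finitely many ultimately periodic sets and their iterated derivatives. This is a finite family, and every derivative of a member is a union of members. Derivatives commute with unions, so $S$ has finitely many iterated derivatives. Q.E.D.

We obtain a teacher by testing a fixed-point equation. The corresponding decidability result for one-nonterminal conjunctive grammars and a recognizable set is in [13].

**Theorem 5** *Let $H$ have one base. From a one-predicate $H$-system $T$ one can construct a computable teacher for $T$. The systems in the queries may have arbitrary multiplicities.*

*Proof.* For a one-predicate system $E$, consider the following condition on $X\subseteq\mathbb N$:

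> For every $n$, we have $n\in X$ iff $n=f(x_1,\dots,x_r)$ for some operation $f$ of $E$ and some $x_1,\dots,x_r\in X$ that are all smaller than $n$.

By induction on $n$, at most one set satisfies it. The set $L(E)$ does, because the premises in the last step of a shortest proof of $P(n)$ are smaller than $n$. The condition is first-order. Hence, by Proposition 2, we can decide whether $L(E)=X$ for any $b$-recognizable $X$ given by an automaton.

Enumerate automata in the base $b$ of $H$ until one is found whose set $X$ equals $L(T)$. The search ends by Proposition 4. Each query $E$ is then answered by testing $L(E)=X$. Q.E.D.

### 3.2 Several Predicates

With several predicates, Lemma 3 fails: a sum of $h$ powers of two has at most $h$ non-zero binary digits. We use such summands as counters. They are similar to the unsynchronized tokens in Hirshfeld's undecidability proof for communication-free Petri nets [10].

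A *weighted automaton* is a nondeterministic finite automaton whose transitions $(s,\gamma,z,s')$ carry a letter $\gamma$ and an integer weight $z$. It *accepts* a word if some path from the initial state $s_0$ to a final state has that word as its label and has total weight zero.

**Proposition 6 ([7])** *It is undecidable whether a weighted automaton accepts every word.*

**Theorem 7** *If $H\ne\{1\}$, then it is undecidable whether $L(E,P)=L(E',P)$ for given $H$-systems $E,E'$. In particular, equivalence is undecidable for 2-bounded SFSs over one letter.*

*Proof.* Take a weighted automaton with letters $0,\dots,n-1$ and weights in $[-d,d]$, where $d\ge1$. Choose $\beta\in H$ with $\beta>2d+2$, and put $Z=\beta^{n+2}$. For $i=0,1$ take the axioms
$$T_i(\beta^{n+i})\leftarrow,\qquad T_i(Zx)\leftarrow T_i(x).$$
We call $\beta^{n+i}Z^t$ a *token of kind $i$ at place $t$*. Let $\langle Q,c,Q',d_0,d_1\rangle$ denote the axiom with conclusion
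$$Q(c+Zx+y_1+\cdots+y_{d_0+d_1})$$
and premises $Q'(x)$, $T_0(y_j)$ for $j\le d_0$, and $T_1(y_j)$ for $j>d_0$. Add the following axioms, where $\gamma$ ranges over the letters.

1. $Q_s(0)\leftarrow$ for each final state $s$, and $\langle Q_s,\beta^\gamma,Q_{s'},d+z,d-z\rangle$ for each transition $(s,\gamma,z,s')$.
2. $U(0)\leftarrow$ and $\langle U,\beta^\gamma,U,d,d\rangle$.
3. $\langle U',\beta^\gamma,U',d,d\rangle$, $\ \langle U',\beta^\gamma+\beta^n,U,d-1,d\rangle$ and $\langle U',\beta^\gamma+\beta^{n+1},U,d,d-1\rangle$.

In this proof we identify each predicate with its set. An element of $Q_{s_0}$, $U$ or $U'$ is a sum formed in steps $t=0,\dots,l-1$, for some $l\ge0$. Step $t$ contributes a *letter term* $\beta^{\gamma_t}Z^t$ and $2d$ tokens at places $\ge t$. For $Q_{s_0}$ the steps follow a path to a final state, and the weights determine the kinds. For $U$ the word is arbitrary and each step has $d$ tokens of each kind. The sums for $U'$ are those for $U$ in which some step $t$ has a token at place $t$.

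We claim that $U\subseteq Q_{s_0}\cup U'$ iff every word is accepted.

Suppose that every word is accepted, and take a sum for $U$ with $l$ steps. If some token has a place $t<l$, exchange it with a token of the same kind from step $t$. The conditions on places still hold, and the sum belongs to $U'$. Otherwise all places are at least $l$. An accepting path for $\gamma_0\cdots\gamma_{l-1}$ requires exactly $dl$ tokens of each kind, so we can distribute the tokens along it. The sum then belongs to $Q_{s_0}$.

Conversely, suppose that $\gamma_0\cdots\gamma_{l-1}$ is not accepted. The number
$$y=\sum_{t<l}\beta^{\gamma_t}Z^t+\sum_{l\le t<l+dl}(\beta^n+\beta^{n+1})Z^t$$
belongs to $U$ and has digit sum $(2d+1)l$ in base $\beta$. Assume that $y$ is a sum for $Q_{s_0}$ or $U'$ with $l'$ steps. Add its $(2d+1)l'$ powers of $\beta$ column by column, and let $\kappa$ be the total of the carries. Each unit carried lowers the digit sum by $\beta-1$, so
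$$(2d+1)(l'-l)=(\beta-1)\kappa.$$
In particular $l'\ge l$. For $l\le t<l'$, the letter term of step $t$ lies in a column where $y$ has digit 0, so this column produces a carry. Hence $\kappa\ge l'-l$. Since $\beta-1>2d+1$, we obtain $l'=l$ and $\kappa=0$.

The summands are therefore exactly those displayed in $y$. No token has a place below $l$, which excludes $U'$. There are $dl$ tokens of each kind, so a sum for $Q_{s_0}$ would give an accepting path for $\gamma_0\cdots\gamma_{l-1}$. This contradiction proves the claim.

Finally, axioms $P(x)\leftarrow Q(x)$ define both $Q_{s_0}\cup U'$ and $Q_{s_0}\cup U'\cup U$, and these sets are equal iff every word is accepted. For the last assertion, let $H$ be the powers of two and use Proposition 1. Q.E.D.

## 4 Systems with Two Bases

In this section $H$ contains multiplicatively independent integers $p,q\ge2$. We construct a system that defines all numbers except the codes of halting computations, following the method of invalid computations of Hartmanis [8]. We then merge its predicates into one.

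### 4.1 Merging the Predicates

As in [13], each predicate receives its own residue class. There, intersection keeps the classes apart. Here nothing prevents an axiom from taking an argument from the wrong class. Such an argument will behave like a proper fraction, so we need systems that remain correct when fractions are supplied as arguments.

Fix an integer $\lambda\ge2$, and put
$$\Omega=\{n/\lambda\mid n\in\mathbb N_+\},\qquad F=\Omega-\mathbb N_+.$$
Let $E$ be a system with fewer than $\lambda$ predicates. Assume that $\lambda$ divides all its multiplicities and that its axioms without premises have positive constants. A *robust model* of $E$ is a family of sets $M_Q$, one for each predicate, which satisfies $F\subseteq M_Q\subseteq\Omega$ and is closed under the axioms.

Give the predicates distinct numbers $\nu(Q)\in\{1,\dots,\lambda-1\}$, and put $\varphi_Q(x)=\lambda x-\nu(Q)$. The one-predicate system $\widehat E$ is obtained by replacing each axiom $Q(\sum m_ix_i+c)\leftarrow Q_1(x_1)\,\&\cdots\&\,Q_r(x_r)$ by
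$$P\Big(\sum m_ix_i+\hat c\Big)\leftarrow P(x_1)\,\&\cdots\&\,P(x_r),\qquad \hat c=\lambda c+\sum m_i\nu(Q_i)-\nu(Q).$$
The multiplicities are unchanged, and our assumptions give $\hat c>0$. For all rational arguments, the old operation $f$ and the new operation $\hat f$ satisfy
$$\hat f\big(\varphi_{Q_1}(x_1),\dots,\varphi_{Q_r}(x_r)\big)=\varphi_Q\big(f(x_1,\dots,x_r)\big).\tag{1}$$

**Lemma 8** *For every robust model of $E$ and every predicate $Q$,*
$$\varphi_Q(L(E,Q))\subseteq L(\widehat E)\subseteq\varphi_Q(M_Q).$$

*Proof.* The first inclusion follows from (1) by induction on proofs in $E$.

We prove the second for all predicates together, by induction on proofs in $\widehat E$. Let $n=\hat f(n_1,\dots,n_r)$, where the original axiom has conclusion $Q$ and premises $Q_1,\dots,Q_r$. By induction, $n_i=\varphi_{Q_i}(x_i)$ with $x_i\in M_{Q_i}$. Thus $n=\varphi_Q(y)$ with $y=f(x_1,\dots,x_r)\in M_Q$. The number $y$ is a positive integer, since $\lambda$ divides the multiplicities. For $Q'\ne Q$ we therefore have
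$$\varphi_{Q'}^{-1}(n)=y+\frac{\nu(Q')-\nu(Q)}{\lambda}\in F\subseteq M_{Q'}.$$
Q.E.D.

### 4.2 Codes of Trajectories

**Proposition 9 ([5])** *There are a modulus $\mu$ and positive rationals $r_0,\dots,r_{\mu-1}$ such that $g(n)=r_{n\bmod\mu}\,n$ maps $\mathbb N_+$ into itself and the set*
$$W=\{w\in\mathbb N_+\mid g^t(w)=1\text{ for some }t\ge0\}$$
*is not recursive.*

This is Conway's simulation of partial recursive functions, applied to a function with constant value 0 and non-recursive domain. We fix such a $g$. The relation
$$R=\{(s,t)\in\mathbb N_+^2\mid t\ne g(s)\}$$
is definable in Presburger arithmetic, and hence semilinear [6]. Write
$$R=\bigcup_{j=1}^{J}\big((s_j,t_j)+\Pi_j^*\big),$$
where $\Pi_j$ is a finite set of non-zero vectors in $\mathbb N^2$ and $\Pi_j^*$ is the additive monoid it generates. Note that $s_j,t_j\ge1$.

Choose a prime $\ell$ dividing $pq$. For a non-zero rational $x$, let $v(x)$ be the exponent of $\ell$ in $x$. Let $K$ be a power of $pq$, and put
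$$e=v(K),\qquad\lambda=\ell^e,\qquad Z_0=(p^2q)^{3e},\qquad Z_1=(pq^2)^{3e}.$$
We take $K$ so large that $\lambda>2J+6$. We shall use three facts.

- **(F1)** $K^3$ divides $Z_i$, and $v(Z_i)$ is a positive multiple of $3e$.
- **(F2)** If $x\in\Omega$, then $Kx\in\mathbb N_+$. If $x\in F$, then $-e\le v(x)\le-1$.
- **(F3)** A product $Z_0^sZ_1^tu$, with $s,t\in\mathbb N$ and $u$ an integer coprime to $K$, determines $s$, $t$ and $u$.

The first two are immediate. The third holds because $Z_0$ and $Z_1$ are multiplicatively independent and have the same prime divisors as $K$.

A *trajectory* is a sequence $(a_1,\dots,a_n)$ of positive integers with $a_{h+1}=g(a_h)$ for $h<n$ and $a_n=1$. The empty sequence also counts as a trajectory. Thus $w\in W$ iff some trajectory begins with $w$. We write $(a,\alpha)$ for the sequence $\alpha$ preceded by $a$. For $i=0,1$ define the *codes*
$$[\,()\,]_i=1,\qquad[(a,\alpha)]_i=1+Z_i^a\,[\alpha]_{1-i}.$$
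For example,
$$[(a_1,a_2,a_3)]_0=1+Z_0^{a_1}+Z_0^{a_1}Z_1^{a_2}+Z_0^{a_1+a_3}Z_1^{a_2}.$$
Every code is congruent to 1 modulo $K$. The numbers to be left out are
$$G_i=\{Z_{1-i}^s\,[\alpha]_i\mid s\ge0,\ \alpha\text{ a trajectory}\}.$$
Reduction modulo $K$ separates $s=0$ from $s\ge1$, which gives a fourth fact.

- **(F4)** If $\zeta$ is a positive multiple of $K$ and $1+\zeta\in G_i$, then $\zeta=Z_i^a[\alpha]_{1-i}$ for some trajectory $(a,\alpha)$.

### 4.3 The Axioms

Our system $E$ has the $2J+6$ predicates $A$, $V$, $B_i$, $C_i$ and $D_{ij}$, where $i=0,1$ and $1\le j\le J$. For $m\in H$ and $1\le d\le m$, the notation $Q\supseteq(d\bmod m)$ stands for the axioms
$$Q(d+hm)\leftarrow,\qquad Q(Kmx+d+hm)\leftarrow A(x)\qquad(0\le h<K).$$
When $i$ is understood, we write $Z=Z_i$ and $Y=Z_{1-i}$. The axioms of $E$ are as follows.

- **(A1)** $A\supseteq(1\bmod1)$.
- **(A2)** $V\supseteq(K-1\bmod K)$, and $V(Z_0x)\leftarrow V(x)$.
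- **(A3)** $C_i(Z/K^2)\leftarrow$, and $C_i(Zx)\leftarrow C_i(x)$.
- **(A4)** $D_{ij}\supseteq(1\bmod K)$, and $D_{ij}(Z^sY^tx)\leftarrow D_{ij}(x)$ for $(s,t)\in\Pi_j$.
- **(A5)** $B_i\supseteq(d\bmod ZY)$ for each $1\le d\le ZY$ with $d\not\equiv0\pmod Y$ and $d\not\equiv1\pmod Z$.
- **(A6)** $B_i(Yx)\leftarrow B_i(x)$, and $B_i(Zx+1)\leftarrow B_{1-i}(x)$.
- **(A7)** $B_i(K^2Zx+1)\leftarrow C_i(x)$.
- **(A8)** $B_i(K^2x+Z^{s_j}Y^{t_j}y+1)\leftarrow C_i(x)\,\&\,D_{ij}(y)$.

All multiplicities belong to $H$ and are divisible by $K$, hence by $\lambda$. Thus $E$ satisfies the assumptions of Section 4.1.

The essential axiom is (A8). A wrong step from $s$ to $t$ appears in a code as $1+Z^s+Z^sY^tu$. Since multiplications commute, $D_{ij}$ can build the two exponents of $Z^sY^t$ together and make $t\ne g(s)$. The term $Z^s$ comes from an independent premise, and no axiom compares the two occurrences of $s$. We shall see that they must agree whenever the sum is a code.

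### 4.4 Correctness

**Lemma 10** *$\mathbb N_+-G_i\subseteq L(E,B_i)$ for $i=0,1$.*

*Proof.* Induction with (A1) gives $L(E,A)=\mathbb N_+$. Hence $Q\supseteq(d\bmod m)$ proves $Q(n)$ for every positive $n\equiv d\pmod m$.

We use induction on $n\in\mathbb N_+-G_i$, for both values of $i$ together. If (A5) does not apply, then $n=Yx$ or $n=Zx+1$ for an integer $x$. We have $1\le x<n$, because $1\in G_i$. If $n=Yx$, then $x\notin G_i$, and (A6) applies. If $n=Zx+1$ and $x\notin G_{1-i}$, then (A6) applies again.

It remains to consider $n=1+Z^s[\alpha]_{1-i}$, where $s\ge1$ and $\alpha$ is a trajectory. Since $n\notin G_i$, the sequence $(s,\alpha)$ is not a trajectory. If $\alpha$ is empty, then $s\ge2$, and we use (A7) with $x=Z^{s-1}/K^2$. Otherwise $\alpha=(t,\alpha')$ with $(s,t)\in R$, and
$$n=1+Z^s+Z^sY^t[\alpha']_i.$$
Choose $j$ with $(s-s_j,t-t_j)\in\Pi_j^*$. We use (A8) with $x=Z^s/K^2$ and $y=Z^{s-s_j}Y^{t-t_j}[\alpha']_i$. These arguments are supplied by (A3) and (A4). Q.E.D.

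For $\varepsilon=\pm1$, let $U_\varepsilon$ be the union of $F$ with the set of positive integers congruent to $\varepsilon$ modulo $K$.

**Lemma 11** *The following sets form a robust model of $E$:*
$$\begin{aligned}
M_A&=\Omega,\\
M_V&=\{Z_0^su\mid s\ge0,\ u\in U_{-1}\},\\
M_{C_i}&=\{Z^h/K^2\mid h\ge1\}\cup\{Z^hf\mid h\ge0,\ f\in F\},\\
M_{D_{ij}}&=\{Z^sY^tu\mid(s,t)\in\Pi_j^*,\ u\in U_1\},\\
M_{B_i}&=\Omega-G_i.
\end{aligned}$$

*Proof.* Each set lies between $F$ and $\Omega$. By (F2), the axioms $Q\supseteq(d\bmod m)$ produce only positive integers congruent to $d$ modulo $m$, even for arguments in $\Omega$. Closure under (A1)–(A4) follows. So does closure under (A5), because every element of $G_i$ is divisible by $Y$ or congruent to 1 modulo $Z$.

*Axioms (A6).* For $x\in\Omega$, both $Yx$ and $Zx$ are positive multiples of $K$. If $Yx\in G_i$, then $Yx=Y^s[\alpha]_i$ with $s\ge1$, and so $x\in G_i$. If $Zx+1\in G_i$, then (F4) gives $x=Z^{a-1}[\alpha]_{1-i}\in G_{1-i}$.

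*Axiom (A7).* Suppose that some $x\in M_{C_i}$ gives a value in $G_i$. By (F4), $K^2Zx=Z^a[\alpha]_{1-i}$ for a trajectory $(a,\alpha)$. If $x=Z^h/K^2$, then (F3) gives $a=h+1\ge2$ and $[\alpha]_{1-i}=1$. Thus $\alpha$ is empty and the trajectory does not end in 1, a contradiction. If $x=Z^hf$ with $f\in F$, then $v(K^2Zx)\equiv2e+v(f)\not\equiv0\pmod{3e}$. This is also impossible, since $3e$ divides $v(Z^a[\alpha]_{1-i})$.

*Axiom (A8).* Suppose that $x\in M_{C_i}$ and $y\in M_{D_{ij}}$ give a value in $G_i$. By (F4), there is a trajectory $(a,\alpha)$ with
$$\xi+\eta=Z^a[\alpha]_{1-i},\qquad\xi=K^2x,\quad\eta=Z^sY^tu,\quad(s,t)\in R,\quad u\in U_1.$$
We first observe that
$$\text{if }\eta=Z^{s'}Y^{t'}u'\text{ with }s',t'\in\mathbb N\text{ and }u'\text{ an integer coprime to }K,\text{ then }(s',t')\in R.\tag{2}$$
Indeed, $3e$ then divides $v(\eta)$, so $u\notin F$, and (F3) gives $(s',t')=(s,t)$. In particular, $t'=0$ is impossible. There are four cases.

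1. $\xi=Z^h$ with $h\ne a$. Then $\eta=Z^{\min(a,h)}u'$ with $u'\equiv\pm1\pmod K$, contrary to (2).

2. $\xi=Z^a$. Since $\eta>0$, the trajectory $\alpha$ is not empty, and so $\alpha=(g(a),\alpha')$. Then $\eta=Z^aY^{g(a)}[\alpha']_i$, contrary to (2).

3. $\xi=K^2Z^hf$ with $f\in F$ and $h\ge a$. Then $\eta=Z^a([\alpha]_{1-i}-K^2Z^{h-a}f)$. By (F2), the second factor is an integer congruent to 1 modulo $K$, contrary to (2).

4. $\xi=K^2Z^hf$ with $f\in F$ and $h<a$. Then $v(\xi)<hv(Z)+2e<av(Z)=v(\xi+\eta)$, and hence $v(\eta)=v(\xi)$. But modulo $3e$, the number $v(\xi)$ lies in $[e,2e-1]$, whereas $v(\eta)\equiv v(u)$ lies in $\{0\}\cup[2e,3e-1]$.

Every case is impossible, so the value lies in $M_{B_i}$. Q.E.D.

The queries will use the operations
$$f_w(x)=Z_0x+2Z_0^w+1\qquad(w\ge2),$$
in which only the constant depends on $w$.

**Lemma 12** *Let $w\ge2$. If $w\in W$, then $f_w(x)\in G_0$ for some $x\in L(E,V)$. Conversely, if $x\in M_V$ and $f_w(x)\in G_0$, then $f_w(x)=[\tau]_0$ for a trajectory $\tau$ beginning with $w$.*

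*Proof.* Let $(w,\alpha)$ be a trajectory. Since $w\ge2$, $\alpha$ is not empty. Thus $[\alpha]_1-2$ is positive and congruent to $-1$ modulo $K$. By (A2), $x=Z_0^{w-1}([\alpha]_1-2)$ belongs to $L(E,V)$, and $f_w(x)=[(w,\alpha)]_0$.

For the converse, (F4) gives a trajectory $(a,\alpha)$ with
$$Z_0^su+2Z_0^w=Z_0^a[\alpha]_1,\qquad s\ge1,\quad u\in U_{-1}.$$
Suppose that $a\ne w$, and put $h=\min(a,w)$. Then $Z_0^su=Z_0^hu'$, where $u'$ is an integer congruent to 1 or $-2$ modulo $K$. Since $\lambda$ divides $K$ and $\lambda>2$, we have $v(u')\in\{0,1\}$. Therefore
$$|v(u)-v(u')|\le e+1<v(Z_0),$$
which forces $s=h$ and $u=u'$. Thus $u$ is an integer, and so $u\equiv-1\pmod K$. This is impossible because $K>2$. Hence $a=w$. Q.E.D.

### 4.5 A Target without a Computable Teacher

Put $T=\widehat E$, $S=L(T)$ and $\varphi=\varphi_{B_0}$. Lemmas 8, 10 and 11 show that, for $n\in\mathbb N_+$,
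$$\varphi(n)\in S\iff n\notin G_0.\tag{3}$$
This leads to the main result.

**Theorem 13** *Let $H$ have two bases. There are integers $k$ and $m$, with $m\in H$ and $m\le k$, and a $k$-bounded one-predicate $H$-system $T$, for which the following problem is undecidable: given $c\in\mathbb N$, does adding the axiom*
$$P(mx+c)\leftarrow P(x)$$
*leave $L(T)$ unchanged? Hence $T$ has no computable teacher, even if the queries are restricted to $k$-bounded one-predicate $H$-systems.*

*Proof.* Take $T$ as above, any $k$ for which it is $k$-bounded, and $m=Z_0$, which is already a multiplicity of $T$. For $w\ge2$, translate the axiom $B_0(f_w(x))\leftarrow V(x)$ as in Section 4.1. The result has the required form, with a constant computable from $w$. Let $T_w$ be $T$ with this axiom added. By (1), its new operation satisfies
$$\hat f_w(\varphi_V(x))=\varphi(f_w(x)).$$

Suppose that $w\notin W$, and let $n\in S$. By Lemmas 8 and 11, $n=\varphi_V(x)$ for some $x\in M_V$. By Lemma 12, the positive integer $f_w(x)$ is not in $G_0$. Hence $\hat f_w(n)\in S$ by (3). So $S$ is closed under the new axiom, and $L(T_w)=S$.

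Suppose that $w\in W$. Lemma 12 gives $x\in L(E,V)$ with $f_w(x)\in G_0$. By Lemma 8 we have $\varphi_V(x)\in S$, so $\varphi(f_w(x))\in L(T_w)$. By (3), this number is not in $S$.

Thus $L(T_w)=S$ iff $w\notin W$, and Proposition 9 applies. Q.E.D.

The same target gives a statement about the sets of Klarner and Rado that does not mention queries.

**Corollary 14** *There is a set $S\subseteq\mathbb N$, generated from finitely many numbers by finitely many affine operations with positive integer coefficients and at most two arguments, such that it is undecidable whether $S$ contains a given infinite arithmetic progression.*

*Proof.* Let $I_w=1+Z_0^w+KZ_0^w\mathbb N$. By (F3) and (F4), the elements of $I_w\cap G_0$ are exactly the codes $[\tau]_0$ of the trajectories beginning with $w$. By (3), the progression $\varphi(I_w)$ is contained in $S$ iff $w\notin W$. Q.E.D.

**Corollary 15** *If $H$ has two bases, then it is undecidable whether $L(E',P)=\mathbb N$ for a given $H$-system $E'$. In particular, universality is undecidable for 3-bounded SFSs over one letter.*

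*Proof.* By Lemmas 10 and 11, $L(E,B_0)=\mathbb N_+-G_0$. Add to $E$ a predicate $P$ with the axioms $P(0)\leftarrow$, $\ P(x)\leftarrow B_0(x)$, and $P\supseteq(d\bmod KZ_0^w)$ for all $1\le d\le KZ_0^w$ other than $1+Z_0^w$. Then $P$ defines the complement of $I_w\cap G_0$, which is $\mathbb N$ iff $w\notin W$. For the last assertion, let $H$ be generated by 2 and 3 and use Proposition 1. Q.E.D.

The time bound in [18] is a polynomial in the size of the target and the length of the longest counter-example. The second parameter can be far larger than the first, whichever learner is used.

**Corollary 16** *Let $k$ be as in Theorem 13. Consider any deterministic algorithm that learns all $k$-bounded one-predicate systems over one letter by membership and equivalence queries. Even if the teacher always returns the shortest counter-example, no recursive function of the size of the target bounds the lengths of the counter-examples received.*

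*Proof.* For $w\in W$ with $w\ge2$, let $n_w$ be the least element of $L(T_w)-S$. All constants of $T_w$ are positive. So the last step in a proof of $P(n_w)$ has premises smaller than $n_w$, and these belong to $S$. That step must therefore use the new axiom. By Lemmas 8 and 12 and by (3), $n_w=\varphi([\tau]_0)$ for a trajectory $\tau$ beginning with $w$. In particular, $n_w$ exceeds both $w$ and the number of entries of $\tau$.

Run the learner on $T$, and let $n_0\ge2$ bound the membership queries and counter-examples in this finite run. Let $w\in W$ and $w>n_0$. The sets $S$ and $L(T_w)$ agree up to $n_0$. Hence the run on $T_w$ is identical to the run on $T$ until an equivalence query presents a system defining $S$. Such a query must occur, since otherwise the learner would give the same output for two different languages. On $T_w$, the answer to this query is $n_w$.

A recursive bound on the counter-examples would thus give a computable bound on the number of iterations that $g$ needs to take $w$ to 1. This would make $W$ recursive. Q.E.D.

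## 5 Concluding Remarks

We have shown that the teacher assumed in Corollary 18 of [18] cannot in general be an algorithm. The learning result itself is unaffected. Theorems 5, 7 and 13, together with the context-free case [17], classify the equivalence problem for $H$-systems over one letter.

| Multiplicities | One predicate | Several predicates |
|---|---|---|
| $H=\{1\}$ | decidable | decidable |
| one base, $H\ne\{1\}$ | decidable | undecidable |
| two bases | undecidable, for a fixed target | undecidable, for the target $\mathbb N$ |

A 1-bounded system has no copying, so equivalence of $k$-bounded SFSs over one letter is decidable exactly when $k\le1$.

Some finer questions remain. The constant $k$ in Theorem 13 is very large, and we do not know its least value. We have not settled universality for 2-bounded SFSs. Corollary 14 concerns a given progression, and does not answer the question, recorded in [19], whether one can decide that a set contains *some* infinite progression. Finally, both of our reductions need axioms with two premises. For systems with several predicates and at most one premise per axiom, a decision procedure would also decide Erdős's question whether every power of two above 256 has a digit 2 in base three. That question asks whether the union of a 2-recognizable set and a 3-recognizable set is $\mathbb N$.
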